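# Removing the Spurious Stationary Points of Sample Average Two-Stage Stochastic Programs: A Topological Approach

Claude

*Autonomous unpublished manuscript*

The sample average approximation (SAA) of a two-stage stochastic program with a nonconvex second-stage objective can have exponentially many Karush-Kuhn-Tucker (KKT) points, spread over a set much larger than the true stationary set. We ask how far the SAA objective is, in the uniform norm, from a function without these extra points. Let the second-stage feasible sets be compact and convex and satisfy a Slater condition. Let $N$ be the sample size, $m$ the first-stage dimension, and $\bar\beta$ a bound on the lack of quasiconvexity of the second-stage objective. We show that a perturbation of size arbitrarily close to $(m+1)\bar\beta/(2N)$ leaves exactly one KKT point for each stationary point of a smoothed sample average value function. The order $1/N$ cannot be improved. For semialgebraic data and a nondegenerate true problem, under further regularity conditions, the remaining points can be matched one to one with the true stationary points with probability tending to one. Finally, when two second-stage wells compete and the constraints do not involve the first-stage decision, we compute the exact $1/N$ correction that the second-stage variables add to the min-max level of a nondegenerate saddle point.

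*Key words:* sample average approximation; nonconvex recourse; spurious stationary points; sublevel sets; min-max levels

*MSC2020 subject classification:* Primary: 90C15, 90C26; secondary: 58E05

## 1. Introduction.

Consider the two-stage stochastic program

$$\min_{x\in X}\ \vartheta(x):=\mathbb E[v(x,\xi)],\qquad v(x,\xi):=\min_{y\in S(x,\xi)}f(x,y,\xi),\tag{1}$$

where $X\subset\mathbb R^m$ is nonempty, compact, and convex, $\xi$ is a random vector, and

$$S(x,\xi):=\{y\in\mathbb R^n:\ g(x,y,\xi)\le0,\ h(x,y,\xi)=0\}.$$

Given an independent, identically distributed sample $\xi^1,\dots,\xi^N$, the sample average approximation (SAA) of (1) can be written in two ways. The *extensive form*, with $\mathbf y=(y^1,\dots,y^N)$, is

$$\min_{(x,\mathbf y)\in Z_N}F_N(x,\mathbf y):=\frac1N\sum_{i=1}^Nf(x,y^i,\xi^i),\qquad Z_N:=\{(x,\mathbf y):\ x\in X,\ y^i\in S(x,\xi^i)\ \forall i\}.\tag{2}$$

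The *implicit form* is

$$\min_{x\in X}\ v_N(x):=\frac1N\sum_{i=1}^Nv(x,\xi^i).\tag{3}$$

The two forms have the same optimal value, but when $f$ is nonconvex in $y$ their stationary points differ. Ralph and Xu [9] proved, under regularity conditions, that first-stage limits of Karush-Kuhn-Tucker (KKT) points of (2) satisfy the relaxed condition

$$0\in\mathbb E[\Phi(x,\xi)]+\mathcal N_X(x).\tag{4}$$

Here $\mathcal N_X$ is the normal cone, and $\Phi(x,\xi)$ is the convex hull of the $x$-gradients of the second-stage Lagrangian at all second-stage KKT points. Stationary points of (3) lead instead to the sharper condition

$$0\in\mathbb E[\partial_xv(x,\xi)]+\mathcal N_X(x),\tag{5}$$

where $\partial_x$ is the Clarke subdifferential. The difference can be large.

**Example 1.1.** Let $X=[-1,2]$, $S=[0,1]$, let $\xi$ be uniform on $[2,3]$, and let

$$f(x,y,\xi)=\tfrac12(x-y)^2+\xi y+12y(1-y).$$

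The function $f$ is concave in $y$ and $v(x,\xi)=x^2/2$, so $0$ is the only stationary point of (1) and of (3). However, $\partial f/\partial y$ is positive at $y=0$ and negative at $y=1$. Hence every $\mathbf y\in\{0,1\}^N$, together with $x=N^{-1}\sum_iy^i$, is a strict local minimizer of (2). The first-stage components of these $2^N$ points become dense in $[0,1]$.

We ask how much $F_N$ must be changed for the extra stationary points to disappear. Repairing each scenario separately changes $F_N$ by an amount that does not decrease with $N$ (Example 3.1). It turns out that a perturbation which couples the scenarios can be $N$ times smaller.

Our results assume compact convex second-stage feasible sets with a Slater condition. For this summary, let $\bar\beta$ bound the lack of quasiconvexity of $f$ in $y$, as defined in §2.1.

(a) For every sample, a perturbation of $F_N$ of size arbitrarily close to $(m+1)\bar\beta/(2N)$ leaves only one KKT point for each stationary point of a smoothing of $v_N$ (Theorem 3.1). The extra saddle points of every index are removed along with the extra local minimizers. The sublevel sets of (2) and (3) are homotopy equivalent up to a shift of order $1/N$ in the level (Corollary 3.1). The order $1/N$ is optimal, and the assumption on the feasible sets cannot be dropped.

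(b) If $v$ has an integrable Lipschitz modulus, the remaining KKT points approach the solution set of (5) (Theorem 4.1). Suppose in addition that the data are semialgebraic and that $\vartheta$ has only nondegenerate interior stationary points. Under a moment condition and a differentiability condition, a perturbation of the same asymptotic size then leaves exactly as many KKT points as $\vartheta$ has stationary points, with probability tending to one (Theorem 4.2).

(c) Suppose that two second-stage wells compete and that $S$ does not depend on $x$. At a nondegenerate saddle point of $\vartheta$ of index $k$, under the regularity conditions of §5.1, the min-max level of (2) exceeds that of (3) by

$$\frac1N\int_0^\infty\big(k-\operatorname{ind}H(t)\big)\,dt+o_P(1/N).$$

Here $H(t)$ is the Hessian of the expected cost when scenarios with a barrier above $t$ may not change wells (Theorem 5.1). The integral can equal $m\bar\beta$. Consequently the factor $m+1$ in Theorem 3.1 cannot be reduced below $m$.

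Earlier work on nonconvex SAA mostly concerns a fixed number of variables. Bastin et al. [2] study limits of second-order critical points, and Mei et al. [6] match the critical points of a smooth empirical risk with those of its expectation. Shapiro and Xu [12] and Tian and Royset [13] prove uniform laws for subdifferentials. Such results address (3). They do not compare it with (2), whose dimension grows with $N$. Exponentially many local minima in a related mean-field model are counted by Rosinberg and Munakata [10].

The bound in (a) resembles the Shapley-Folkman estimate of Aubin and Ekeland [1] for problems with a few coupling constraints. In (2) the coupling is through a variable, and the duality gap of scenario decomposition need not vanish as $N$ grows (Sen et al. [11]).

Removing critical points by a uniformly small perturbation is known in computational topology as simplification; see [3, 4] for functions on surfaces. The Künneth formula for persistence modules [8] and the approximate nerve theorem [5] suggest a homological estimate of order $m/N$, and they motivated our construction. They do not produce a function with fewer stationary points, and our proofs do not use them. We have not found (a)–(c) in the literature.

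Section 2 collects assumptions and tools. Sections 3, 4, and 5 treat (a), (b), and (c), respectively. The detailed proof of Theorem 5.1 is in the appendix.

## 2. Preliminaries.

We write $\|\cdot\|$ for the Euclidean norm, $t_+$ for $\max(t,0)$, and $\operatorname{ind}A$ for the number of negative eigenvalues of a symmetric matrix $A$. Expectations of sets are Aumann integrals. A *stationary point* of a $C^1$ function $w$ on $X$ is a solution of $0\in\nabla w(x)+\mathcal N_X(x)$. A *KKT point* of a $C^1$ function on $Z_N$ is a KKT point of (2) with that function as objective. Probabilities of events not known to be measurable are understood as outer probabilities of the exceptional events.

### 2.1. Convex constraints and lack of quasiconvexity.

The following assumption is in force unless we say otherwise.

**Assumption 2.1.** *The functions $f,g,h$ are measurable in $\xi$. As functions of $(x,y)$, $f$ is $C^1$ and $g,h$ are $C^2$. There is an open set $X'\supset X$ such that, for all $x\in X'$ and all $\xi$:*

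(a) *the components of $g(x,\cdot,\xi)$ are convex, and $h(x,\cdot,\xi)$ is affine with full row rank;*

(b) *some $y\in S(x,\xi)$ is strictly feasible, that is, $g(x,y,\xi)<0$;*

(c) *$S(x,\xi)$ lies in a bounded set that depends only on $\xi$.*

Let $\beta(\xi)\ge0$ be a finite measurable function such that

$$f(x,y,\xi)\le\max_jf(x,y_j,\xi)+\beta(\xi)\tag{6}$$

whenever $x\in X$ and $y$ is a convex combination of finitely many points $y_j\in S(x,\xi)$. We call $\beta$ a bound on the *lack of quasiconvexity*. Any bound on the gap between $f(x,\cdot,\xi)$ and its convex envelope, the quantity used in [1], will do. So will any bound on the oscillation of $f(x,\cdot,\xi)$ over $S(x,\xi)$.

Put $\beta^i:=\beta(\xi^i)$, and let $B_N$ be the sum of the $\min(m+1,N)$ largest of these numbers.

### 2.2. Two results on sample averages.

The first result is a standard empirical process estimate.

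**Lemma 2.1.** *Let $\psi(\theta,\xi)$ be measurable in $\xi$ and Lipschitz in $\theta$ on a ball centered at $0$, with a square integrable modulus. Suppose that it is almost surely differentiable at $\theta=0$, and put $\rho(\theta,\xi):=\psi(\theta,\xi)-\psi(0,\xi)-\nabla_\theta\psi(0,\xi)^T\theta$. Then, uniformly on the ball,*

$$\Big|\frac1N\sum_{i=1}^N\rho(\theta,\xi^i)-\mathbb E[\rho(\theta,\xi)]\Big|\le o_P(1)\big(N^{-1}+\|\theta\|^2\big).$$

**Proof.** For fixed $K$, the left side is $o_P(1/N)$ uniformly on $\|\theta\|\le K/\sqrt N$ by [14, Lemma 19.31]. Its supremum over $\|\theta\|\le\delta$ has expectation $O(\delta/\sqrt N)$ by [14, Example 19.7 and Corollary 19.35]. Apply Markov's inequality on the shells of radii $2^jK/\sqrt N$ and sum over $j$. The probability that the left side exceeds $\epsilon\|\theta\|^2$ for some $\|\theta\|>K/\sqrt N$ is then $O(1/(\epsilon K))$. Let $K\to\infty$. □

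**Lemma 2.2 (a special case of Tian and Royset [13], Theorem 3.8).** *Let $\psi(x,\xi)$ be semialgebraic, integrable in $\xi$, and Lipschitz in $x$ on a set $W$ with a square integrable modulus. Then the Lipschitz modulus on $W$ of $N^{-1}\sum_i\psi(\cdot,\xi^i)-\mathbb E[\psi(\cdot,\xi)]$ is $O_P(N^{-1/2})$.*

## 3. Removal of spurious stationary points.

In this section the sample is fixed and no probability is involved.

### 3.1. A nearly optimal smooth decision rule.

Second-stage minimizers jump as $x$ varies, so a continuous rule must sometimes use poor decisions. We arrange that this happens in at most $m$ scenarios at a time. The device is a family of staggered grids, familiar from dimension theory (see Ostrand [7]).

Call $y\in S(x,\xi)$ *$\eta$-optimal* if $f(x,y,\xi)\le v(x,\xi)+\eta$.

**Lemma 3.1.** *Each $v(\cdot,\xi)$ is continuous on $X'$. For every $\eta>0$ there is a $C^2$ map $c=(c^1,\dots,c^N)$, defined near $X$, such that for every $x\in X$:*

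(i) *each $c^i(x)$ is strictly feasible and is a convex combination of $\eta$-optimal points of scenario $i$;*

(ii) *$c^i(x)$ is itself $\eta$-optimal for all $i$ outside a set $I(x)$ of at most $m$ indices.*

**Proof.** Strictly feasible points are dense in $S(\bar x,\xi)$. If $\bar y$ is one, its orthogonal projection onto $\{y:h(x,y,\xi)=0\}$ is a $C^2$ function of $x$ and is strictly feasible for $x$ near $\bar x$. This gives upper semicontinuity of $v(\cdot,\xi)$, and compactness gives lower semicontinuity. It also shows that each scenario has a $C^2$, strictly feasible, $\eta$-optimal rule near each point of $X$.

By compactness of $X$, there is $\delta>0$ such that scenario $i$ has such a rule $y^i_q$ near every cube $\delta(q+[0,2]^m)$, $q\in\mathbb Z^m$, that meets $X$.

Let $\sigma_i$ be smooth and nondecreasing, equal to $0$ on $(-\infty,(i-1)/N]$ and to $1$ on $[i/N,\infty)$. The function $\omega_i(t):=\sigma_i(t)-\sigma_i(t-1)$ is nonnegative and supported in $[0,2]$, and its integer translates sum to one. Define

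$$c^i(x):=\sum_q\Big(\prod_{l=1}^m\omega_i(x_l/\delta-q_l)\Big)y^i_q(x).$$

Part (i) follows from convexity of the constraints. The sum has a single nonzero weight unless some $x_l/\delta$ has fractional part in $((i-1)/N,i/N)$. These intervals are disjoint, so each of the $m$ coordinates affects at most one scenario. This proves (ii). □

### 3.2. The modified objective.

The next theorem replaces the second-stage excess cost $F_N-v_N$ by a function with a single stationary point in $\mathbf y$. The idea is to lower the barriers of only one scenario at a time, namely the first one that is not yet near $c^i(x)$.

**Theorem 3.1 (Removal of Spurious Stationary Points).** *Let Assumption 2.1 hold and let $\epsilon>0$. There are a strictly feasible $C^2$ rule $c$ and a $C^2$ function $R\ge0$, defined near $Z_N$, with the following properties.*

(i) *On $Z_N$,*

$$-\epsilon\le F_N-v_N-R\le B_N/N+\epsilon.\tag{7}$$

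(ii) *Near the graph of $c$, $R$ is a positive constant times $\|\mathbf y-c(x)\|^2$.*

(iii) *For every $C^1$ function $w$, the KKT points of $w(x)+R(x,\mathbf y)$ on $Z_N$ are exactly the points $(x,c(x))$ with $x$ stationary for $w$ on $X$.*

*In particular, $\tilde F_N:=w+R+B_N/(2N)$ has only these KKT points, and*

$$\sup_{Z_N}|\tilde F_N-F_N|\le\frac{B_N}{2N}+\sup_X|w-v_N|+\epsilon.\tag{8}$$

Because $v_N$ is continuous, the middle term in (8) can be made arbitrarily small.

**Proof.** Let $\eta:=\epsilon/4$ and take $c$ from Lemma 3.1. We use the coordinates $z^i=y^i-c^i(x)$ and put

$$e_i(x,z):=f(x,c^i(x)+z,\xi^i)-v(x,\xi^i),\qquad x\in X,\ z\in\mathbb R^n.$$

Extend $e_i$ to all $x$ by composing with the projection onto $X$. Call $(x,z)$ feasible if $x\in X$ and $c^i(x)+z\in S(x,\xi^i)$. At feasible points $e_i\ge0$, and (6) and Lemma 3.1(i) give

$$e_i(x,0)\le\beta^i+\eta,\qquad e_i(x,tz)\le e_i(x,z)+\beta^i+\eta\quad(0\le t\le1).\tag{9}$$

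*Step 1. Splitting one scenario.* Define the continuous nonnegative functions

$$V_i^0(x,z):=\max_{0\le t\le1}\big(e_i(x,tz)-\beta^i-2\eta\big)_+,\qquad D_i^0(x,z):=\big(e_i(x,z)-e_i(x,0)-\eta-V_i^0(x,z)\big)_+.$$

Both vanish for small $\|z\|$, uniformly in $x$. The function $V_i^0(x,\cdot)$ is nondecreasing along rays from the origin. At feasible points, (9) and Lemma 3.1(ii) yield

$$e_i-\beta^i-2\eta\le V_i^0\le V_i^0+D_i^0\le e_i,\qquad V_i^0+D_i^0\ge e_i-2\eta\ \text{ if }i\notin I(x).\tag{10}$$

*Step 2. Smoothing.* Let $D_i$ be an ordinary mollification of $D_i^0$. To preserve monotonicity along rays, put

$$V_i(x,z):=\int V_i^0(x+x',Tz)\,\varrho(x',T)\,dx'\,dT,$$

where $T$ ranges over $n\times n$ matrices and $\varrho$ is a smooth probability density supported near $(0,I)$.

The function $V_i$ vanishes for small $\|z\|$. Near any $z_0\ne0$, write $z=T_zz_0$ with $T_z$ invertible and smooth in $z$. Taking $x+x'$ and $TT_z$ as integration variables moves the dependence on $(x,z)$ into the density and the Jacobian. Hence $V_i$ is smooth.

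Choose the mollifiers so that $|V_i-V_i^0|\le\eta$ and $|D_i-D_i^0|\le\eta$ at feasible points, and so that all $V_i$ and $D_i$ vanish for $\|z\|\le r_0$, for some $r_0>0$.

*Step 3. Coupling the scenarios.* Let $\chi:\mathbb R^n\to[0,1]$ be smooth and nonincreasing along rays, with $\chi(0)=1$ and $\chi(z)=0$ for $\|z\|\ge r_0$. Put $\chi_i:=\prod_{j<i}\chi(z^j)$ and

$$R:=\frac1N\sum_{i=1}^N\Big[\mu\|z^i\|^2+V_i(x,z^i)+(1-\chi_i)D_i(x,z^i)\Big],\tag{11}$$

where $\mu>0$ is so small that $\mu\|z^i\|^2\le\eta$ on $Z_N$. Part (ii) is immediate.

If $D_i(x,z^i)\neq0$, then $\chi_j=0$ for all $j>i$. Therefore $\chi_iD_i\ne0$ for at most one index. By (10), the $i$th bracket in (11) always lies between $e_i-\beta^i-3\eta$ and $e_i+3\eta$. It is at least $e_i-4\eta$ if $i\notin I(x)$ and $\chi_iD_i=0$, which covers all but $m+1$ indices. This proves (i).

*Step 4. The KKT points.* Suppose that $\mathbf y\ne c(x)$, and let $i$ be the first index with $z^i\ne0$, so that $\chi_i=1$. Replace $z^i$ by $tz^i$, which is feasible for $0\le t\le1$. Then:

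- the brackets with index $j<i$ do not change;
- the $i$th bracket is $\mu t^2\|z^i\|^2+V_i(x,tz^i)$;
- the brackets with $j>i$ are nondecreasing in $t$, because $\chi_j$ is nonincreasing in $t$ and $D_j\ge0$.

Consequently

$$dR/dt\ge2\mu t\|z^i\|^2/N.\tag{12}$$

Decreasing $t$ from $1$ is thus a feasible direction with negative derivative. Because the constraints are convex in $\mathbf y$, the point is not a KKT point.

At $\mathbf y=c(x)$ we have $\nabla R=0$ and the inequality constraints are inactive. The full rank of $\nabla_yh$ then forces all multipliers to vanish. The KKT conditions reduce to $0\in\nabla w(x)+\mathcal N_X(x)$, which proves (iii). Finally, (8) follows from (7). □

### 3.3. Sublevel sets and sharpness.

The construction also gives information about the unperturbed problem. Put $Z_N(t):=\{(x,\mathbf y)\in Z_N:F_N\le t\}$ and $X_N(t):=\{x\in X:v_N\le t\}$.

**Corollary 3.1.** *Let Assumption 2.1 hold and let $\delta>B_N/N$. There is a continuous feasible rule $c$ with $F_N(x,c(x))\le v_N(x)+\delta$ on $X$. There is also a deformation of $Z_N$ onto the graph of $c$ that keeps $x$ fixed and never raises $F_N$ more than $\delta$ above its starting value.*

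*Hence the projection $Z_N(t)\to X_N(t)$ and the map $x\mapsto(x,c(x))$ from $X_N(t)$ to $Z_N(t+\delta)$ are homotopy inverse to each other, up to the inclusions that raise the level by $\delta$.*

**Proof.** Apply Theorem 3.1 with $2\epsilon=\delta-B_N/N$. Contract $z^1,\dots,z^N$ linearly to zero, one after another. By (12), $R$ does not increase. Both estimates now follow from (7). □

For instance, if $v_N$ is quasiconvex, then every nonempty $Z_N(t)$ can be contracted to a point within $Z_N(t+\delta)$.

**Example 3.1.** In Example 1.1, $f$ is an affine function of $y$ plus $\frac{23}2y(1-y)$, so we may take $\beta=23/8$. Theorem 3.1 with $w=x^2/2$ gives a function within $3/N$ of $F_N$ that has exactly one KKT point. We record three limits on what can be improved.

(a) *The order $1/N$ is optimal.* A direct calculation gives

$$f(x,\tfrac12,\xi)\ge\max\{f(x,0,\xi),f(x,1,\xi)\}+\tfrac58.\tag{13}$$

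The hyperplanes $y^i=1/2$ cut $Z_N$ into $2^N$ cells. By (13) and concavity, $F_N$ exceeds its minimum over a cell by at least $5/(8N)$ wherever that cell meets these hyperplanes. So every continuous function within $1/(4N)$ of $F_N$ has at least $2^N$ local minimizers.

(b) *The scenarios must be coupled.* Suppose that a continuous function $N^{-1}\sum_i\tilde f_i(x,y^i)$ has only one local minimizer in $\mathbf y$ for some $x$. Then $\tilde f_i(x,\frac12)\le\max\{\tilde f_i(x,0),\tilde f_i(x,1)\}$ for every $i$. By (13), each $\tilde f_i-f$ oscillates by at least $5/8$ in $y^i$. The function is therefore at distance at least $5/16$ from $F_N$.

(c) *The assumption on the feasible sets cannot be dropped.* Replace the constraint by $y(1-y)=0$. Then $Z_N$ has $2^N$ components, and every continuous objective has at least $2^N$ local minimizers.

## 4. Convergence of the remaining stationary points.

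We now let $N$ grow and choose the function $w$ in Theorem 3.1.

**Assumption 4.1.** *The value function $v(x,\xi)$ is integrable in $\xi$ and Lipschitz in $x$ on $X'$, with an integrable modulus $L(\xi)$.*

**Theorem 4.1.** *Let Assumptions 2.1 and 4.1 hold. With probability one there are $C^2$ functions $\tilde F_N$ with*

$$\sup_{Z_N}|\tilde F_N-F_N|\le(B_N+1)/(2N)\tag{14}$$

*such that every accumulation point of first-stage components of their KKT points satisfies (5). The right side of (14) is almost surely $o(1)$ if $\mathbb E[\beta]<\infty$, and $o(N^{-1/2})$ if $\mathbb E[\beta^2]<\infty$. It is $O(1/N)$ if $\beta$ is bounded.*

**Proof.** Let $w_N$ be a mollification of $v_N$ with radius at most $1/N$ and $|w_N-v_N|\le1/(4N)$ on $X$. Apply Theorem 3.1 with $\epsilon=1/(4N)$. This gives (14).

The convergence argument is that of [12]. For an open ball $O\subset X'$ and a vector $u$, let $\sigma_{O,u}(\xi)$ be the supremum of $u^T\zeta$ over $\zeta\in\partial_xv(x',\xi)$ and $x'\in O$. With probability one, the strong law holds for $L$ and for all $\sigma_{O,u}$ with rational data.

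Let stationary points $x^N$ of $w_N$ converge to $x$ along a subsequence. The gradients $\nabla w_N(x^N)$ are bounded, so we may assume that they converge to some $\zeta\in-\mathcal N_X(x)$. If $x\in O$, then eventually $u^T\nabla w_N(x^N)\le N^{-1}\sum_i\sigma_{O,u}(\xi^i)$, and hence $u^T\zeta\le\mathbb E[\sigma_{O,u}]$.

Now shrink $O$ to $x$. By outer semicontinuity and dominated convergence, the right side tends to the support function at $u$ of the compact convex set $\mathbb E[\partial_xv(x,\xi)]$. So $\zeta$ belongs to this set.

For the last statement, note that $\mathbb E[\beta^q]<\infty$ implies $\max_{i\le N}\beta^i=o(N^{1/q})$ almost surely. □

The function $v_N$ may itself have many stationary points near a single stationary point of $\vartheta$. Choosing $w=\vartheta$ would remove them, but typically at a cost of order $N^{-1/2}$. The next theorem removes them at a cost negligible against $1/N$.

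**Theorem 4.2 (Exact Number of Stationary Points).** *Let Assumptions 2.1 and 4.1 hold with $\beta\le\bar\beta$. Suppose that* (a) *$f,g,h$ are semialgebraic and $\mathbb E[L^2]<\infty$;* (b) *$\vartheta$ is $C^2$ near $X$, and its stationary points on $X$ are interior and have nonsingular Hessians; and* (c) *$v(\cdot,\xi)$ is almost surely differentiable at each of these points. Let $\epsilon\in(0,1)$. With probability tending to one, there is a $C^2$ function $\tilde F_N$ with*

$$\sup_{Z_N}|\tilde F_N-F_N|\le\frac{(m+1)\bar\beta/2+\epsilon}N$$

*whose KKT points correspond one to one to the stationary points of $\vartheta$. Each is nondegenerate, has the same Morse index as its counterpart, and has first-stage component within $\epsilon$ of it.*

**Proof.** By (b), the stationary set $X^*$ of $\vartheta$ is finite, and there is $c_0>0$ such that

$$\operatorname{dist}(0,\nabla\vartheta(x)+\mathcal N_X(x))\ge c_0\operatorname{dist}(x,X^*)\quad\text{on }X.\tag{15}$$

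Put $e:=v_N-\vartheta$. By Lemma 2.2, $e$ is $K/\sqrt N$-Lipschitz near $X$ outside an event whose probability is arbitrarily small for large $K$. Fix $\Lambda>\max\{1,(K+1)/c_0\}$, and let $\hat e$ be a mollification of $e$ within $\epsilon/(4N)$ of $e$.

For $x^*\in X^*$, let $l$ be the first-order Taylor polynomial of $e$ at $x^*$. By Lemma 2.1, with probability tending to one, $|e-l|\le\epsilon/(4N)$ on the ball of radius $2\Lambda/\sqrt N$ about $x^*$. Let $\chi$ be a smooth cutoff supported in this ball, equal to one on the concentric ball of half the radius, with $\|\nabla\chi\|\le2\sqrt N/\Lambda$.

Define $w:=\vartheta+\chi l+(1-\chi)\hat e$ on each such ball and $w:=\vartheta+\hat e$ elsewhere. Then

$$|w-v_N|\le\epsilon/(4N),\qquad\|\nabla w-\nabla\vartheta\|\le(K+1)/\sqrt N.$$

By (15), all stationary points of $w$ lie inside the smaller balls, where $w=\vartheta+l$. For large $N$, the inverse function theorem gives exactly one in each ball, nondegenerate and with the index of $\nabla^2\vartheta(x^*)$.

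Apply Theorem 3.1 with tolerance $\epsilon/(2N)$. By part (ii) of that theorem, the second-stage variables add only positive directions to the Hessian on the constraint manifold. □

## 5. The exact cost of crossing a saddle point.

Corollary 3.1 bounds the difference between the levels at which (2) and (3) cross a saddle point. We now compute this difference to leading order.

### 5.1. Two competing wells.

Let $U\subset\operatorname{int}X$ be a closed ball with center $x^*$ and radius $r$.

**Assumption 5.1.** *We have $\beta\le\bar\beta$, $v(x^*,\xi)$ is integrable, and there are constants $L,\gamma>0$ such that the following hold for all $x\in U$ and all $\xi$.*

(a) *$S(x,\xi)=S(\xi)$ does not depend on $x$, and $\|\nabla_xf\|\le L$ on $U\times S(\xi)$.*

(b) *There are feasible rules $y_0(x,\xi)$ and $y_1(x,\xi)$, continuous in $x$ and measurable in $\xi$. Their costs $\phi_s(x,\xi):=f(x,y_s(x,\xi),\xi)$ are $C^2$ in $x$, with first and second derivatives bounded by $L$.*

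(c) *Every $\gamma$-optimal $y$ can be joined to $y_0(x,\xi)$ or $y_1(x,\xi)$ by a path in $S(\xi)$ on which $f(x,\cdot,\xi)\le f(x,y,\xi)$.*

Part (c) excludes a third nearly optimal well, and it implies $v=\min(\phi_0,\phi_1)$. We describe a scenario by its cost gap, the gradient of that gap, and its barrier:

$$\Delta:=(\phi_1-\phi_0)(x^*,\xi),\qquad d:=\nabla_x(\phi_1-\phi_0)(x^*,\xi),$$

$$b:=\inf_{\text{paths}}\ \max_{y\in\text{path}}f(x^*,y,\xi)-\max_s\phi_s(x^*,\xi).$$

The infimum is over paths in $S(\xi)$ from $y_0(x^*,\xi)$ to $y_1(x^*,\xi)$. The straight path shows that $0\le b\le\bar\beta$. Let $s_*:=\mathbb I\{\Delta<0\}$ be the label of the better well at $x^*$.

**Assumption 5.2.** (a) *Near $\Delta=0$, the joint law of $\Delta$ and $(d,b)$ has the form $\mathrm d\delta\,\nu_\delta$, where the finite measures $\nu_\delta$ converge weakly to $\nu_0$ as $\delta\to0$.*

(b) *$\mathbb E[\nabla_x\phi_{s_*}(x^*,\xi)]=0$.*

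(c) *The matrix*

$$H(t):=\mathbb E[\nabla^2_{xx}\phi_{s_*}(x^*,\xi)]-\int dd^T\,\mathbb I\{b\le t\}\,\mathrm d\nu_0\tag{16}$$

*is singular for at most finitely many $t\ge0$, and $A:=H(\bar\beta)$ has index $k\ge1$.*

The integral in (16) is the negative curvature created by scenarios that change wells over a barrier of at most $t$. The family $H(t)$ is nonincreasing and equals $A$ for $t\ge\bar\beta$, so $A$ is nonsingular. Define the thresholds

$$\tau_j:=\inf\{t\ge0:\operatorname{ind}H(t)\ge j\},\qquad j=1,\dots,k.$$

We show in the appendix that

$$\vartheta(x^*+q)=\vartheta(x^*)+\tfrac12q^TAq+o(\|q\|^2).\tag{17}$$

Let $\alpha$ be the smallest absolute value of an eigenvalue of $A$. We shrink $r$ so that the remainder in (17) is at most $\alpha\|q\|^2/20$ in absolute value on $U$. Let $E^-$ be the negative eigenspace of $A$, let $P$ be the orthogonal projection onto it, and put $D:=\{x^*+q:q\in E^-,\ \|q\|\le r/2\}$.

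Call a continuous map $D\to U$ *admissible* if it is the identity on the relative boundary $\partial D$. Call a continuous map $D\to Z_N$ admissible if its first-stage component is. The min-max levels of (3) and (2) are

$$\ell(v_N):=\inf_\Gamma\max_Dv_N\circ\Gamma,\qquad\ell(F_N):=\inf_\Gamma\max_DF_N\circ\Gamma,$$

each taken over the corresponding admissible maps. For $k=1$ these are mountain pass levels.

**Theorem 5.1 (Exact Correction to the Min-Max Level).** *Under Assumptions 2.1, 5.1, and 5.2,*

$$N\big(\ell(F_N)-\ell(v_N)\big)\ \longrightarrow\ \sum_{j=1}^k\tau_j=\int_0^\infty\big(k-\operatorname{ind}H(t)\big)\,dt\quad\text{in probability}.$$

The proof is in the appendix; we describe its plan. For the upper bound, we build a descending disc whose $j$th coordinate switches only scenarios with barrier at most about $\tau_j$. For the lower bound, a degree argument finds on every admissible disc a point at which $k$ suitable functionals take prescribed generic values. A Lagrangian bound shows that the cost there, not counting barriers, is essentially at least the saddle level. Genericity forces distinct scenarios, one for each positive $\tau_j$, to lie between their wells at that point.

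### 5.2. Application when the second stage is a concave quadratic program.

Let $X$ be a ball about $x^*=0$, let $S=[0,1]$, and let $G$ be a symmetric matrix. With $\xi=(\Delta,d,\beta)$, put

$$f(x,y,\xi)=\tfrac12x^TGx+(\Delta+d^Tx)y+4\beta y(1-y).$$

Let the three components of $\xi$ be independent. Take $\Delta$ uniform on $[-\frac12,\frac12]$, $d$ bounded with mean zero and identity covariance, and $\beta\in[0,\bar\beta]$. Then (6) and Assumption 5.1 hold with $y_0=0$ and $y_1=1$. Because $\beta-|\Delta|\le b\le\beta$, the measure $\nu_0$ is the law of $(d,\beta)$, and

$$H(t)=G-\operatorname{Prob}\{\beta\le t\}\,I.$$

Suppose first that $\beta$ is uniform on $[0,1]$, that $1$ is not an eigenvalue of $G$, and that some eigenvalue is below $1$. The limit in Theorem 5.1 is then the sum of the eigenvalues of $G$ that lie in $(0,1)$.

Suppose next that $\beta\equiv\bar\beta$ and $G=I/2$. Then $k=m$, every $\tau_j$ equals $\bar\beta$, and the limit is $m\bar\beta$. Any continuous feasible rule with $F_N(x,c(x))\le v_N(x)+\delta$ gives $\ell(F_N)\le\ell(v_N)+\delta$. Hence $B_N=(m+1)\bar\beta$ in Theorem 3.1 and Corollary 3.1 cannot be replaced by any constant below $m\bar\beta$.

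In this family $v$ does not depend on $\beta$. The correction therefore cannot be read from the implicit form.

### 5.3. Further remarks.

The function $R$ is built from nearly global second-stage solutions, and the perturbation is small in value but not in gradient. Theorem 3.1 thus describes the geometry of (2) and is not an algorithm. A solver that only descends can still stop at solutions of (4). By Corollary 3.1, for bounded $\beta$, the barriers that keep it from nearly optimal recourse have height $O(1/N)$.

We have not decided whether the best factor in Theorem 3.1 is $m$, $m+1$, or lies between them. Nor have we extended Theorem 5.1 to more than two wells or to constraints that depend on $x$.

## Appendix

We prove Theorem 5.1. Superscripts $i$ refer to scenario $\xi^i$. Inequalities involving the sample are asserted with probability tending to one. Put

$$p_N:=-A^{-1}\frac1N\sum_i\nabla_x\phi_{s_*^i}(x^*,\xi^i)=O_P(N^{-1/2}),\qquad x_N:=x^*+p_N,\qquad\kappa_N:=v_N(x^*)-\tfrac12p_N^TAp_N.$$

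Call $t>0$ *regular* if $\nu_0\{b=t\}=0$ and $H(t)$ is nonsingular. All but countably many $t>0$ are regular. Given regular $t_1\le\dots\le t_k$ and vectors $u_1,\dots,u_k\in\mathbb R^m$, define $a=a(\xi)\in\mathbb R^k$ and a tilted value function by

$$a_j:=\mathbb I\{b>t_j\}\,d^Tu_j,\qquad\psi(x,\lambda,\xi):=\min_{s\in\{0,1\}}\big[\phi_s(x,\xi)-(s-s_*)a^T\lambda\big].$$

Let $\psi_N$ be the sample average of $\psi$, so that $\psi_N(x,0)=v_N(x)$. Put

$$K_j:=H(t_j)-A\succeq0,\qquad C:=\int ad^T\,\mathrm d\nu_0,\qquad M:=\int aa^T\,\mathrm d\nu_0\succeq0.$$

The $j$th row of $C$ is $u_j^TK_j$, and $M_{jl}=u_j^TK_lu_l$ for $j\le l$.

**Lemma A.1.** *Expansion (17) holds. For every $\epsilon>0$ there is $\delta>0$ such that, with probability tending to one,*

$$\big|\psi_N(x_N+p,\lambda)-\kappa_N-\tfrac12p^TAp-\lambda^TC(p_N+p)+\tfrac12\lambda^TM\lambda\big|\le\epsilon\big(N^{-1}+\|p\|^2+\|\lambda\|^2\big)\tag{18}$$

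*for all $\|p\|,\|\lambda\|\le\delta$, and*

$$\big|v_N(x_N+p)-\kappa_N-\tfrac12p^TAp\big|\le\epsilon/N+\tfrac\alpha4\|p\|^2\quad\text{whenever }x_N+p\in U.\tag{19}$$

**Proof.** Write $\theta=(q,\lambda)$. The difference $\psi(x^*+q,\lambda,\xi)-\phi_{s_*}(x^*+q,\xi)$ and the quantity

$$\min_s\,(s-s_*)(\Delta+d^Tq-a^T\lambda)$$

both vanish unless $|\Delta|=O(\|\theta\|)$, and they differ by $O(\|q\|^2)$. Their expectations therefore differ by $O(\|\theta\|^3)$. For every real $z$,

$$\int_{\mathbb R}\min_s\,(s-\mathbb I\{\delta<0\})(\delta+z)\,\mathrm d\delta=-z^2/2.$$

Rescale $\Delta$ by $\|\theta\|$, and use Assumption 5.2(a), the regularity of the $t_j$, and dominated convergence. The expected difference is $-\frac12\int(d^Tq-a^T\lambda)^2\,\mathrm d\nu_0+o(\|\theta\|^2)$. Adding the Taylor expansion of $\mathbb E[\phi_{s_*}]$ gives

$$\mathbb E[\psi(x^*+q,\lambda,\xi)]=\vartheta(x^*)+\tfrac12q^TAq+\lambda^TCq-\tfrac12\lambda^TM\lambda+o(\|\theta\|^2).\tag{20}$$

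The case $\lambda=0$ is (17).

If $\Delta\ne0$, then $\psi$ is differentiable at $\theta=0$ with gradient $(\nabla_x\phi_{s_*},0)$. By Lemma 2.1,

$$\psi_N-\mathbb E[\psi]=v_N(x^*)-\vartheta(x^*)-p_N^TAq+o_P(1)(N^{-1}+\|\theta\|^2).$$

Substitute $q=p_N+p$ and complete the square. If $\|\theta\|\le2\|p_N\|$, the remainder in (20) is $o_P(1/N)$. Otherwise $\|\theta\|\le2\|(p,\lambda)\|$. This proves (18) and, by the choice of $r$, also (19). □

**Proof of Theorem 5.1.** The sum equals the integral because $\operatorname{ind}H(t)$ is nondecreasing in $t$. We prove convergence in five steps.

*Step 1. The level of the implicit form.* By the Brouwer degree, every admissible map into $U$ takes a value $x_N+p$ with $Pp=0$. There (19) gives $v_N\ge\kappa_N-\epsilon/N$.

Conversely, take the disc $D+p_N$ and attach a collar that translates its boundary back to $\partial D$. By (19), $v_N\le\kappa_N+\epsilon/N$ on the resulting admissible map. Thus

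$$\ell(v_N)=\kappa_N+o_P(1/N).$$

*Step 2. The upper bound.* Fix $\epsilon>0$ and choose nondecreasing regular $t_j\in(\tau_j,\tau_j+\epsilon)$. The matrix $H(t_l)$ is negative definite on a subspace of dimension $l$. We can therefore choose $u_1,\dots,u_k$ successively so that

$$u_l^TH(t_l)u_l<0,\qquad u_j^TH(t_l)u_l=0\quad(j<l).$$

Let $W$ have columns $u_j$. For $j\le l$, the $(j,l)$ entry of $W^TAW+M$ is $u_j^TH(t_l)u_l$, so this matrix is negative definite. Choose $\sigma,c_1>0$ with $W^TAW+(1+\sigma)M\preceq-2c_1I$.

Let $\Lambda$ be a large constant. For $w\in\mathbb R^k$ with $\|w\|\le\Lambda/\sqrt N$, put

$$x(w):=x_N+Ww,\qquad l_i(w):=\Delta^i+(d^i)^T(p_N+Ww)-(a^i)^Tw.$$

Note that $\partial l_i/\partial w_j=0$ unless $b^i\le t_j$. Change the constant terms of the $l_i$ by at most $N^{-2}$, generically, so that any subfamily with a common zero has linearly independent gradients. Put $s^i:=\mathbb I\{l_i(w)<0\}$, and consider the affine function

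$$\mathcal L(\lambda):=\frac1N\sum_i\big[\phi_{s^i}(x(w),\xi^i)-(s^i-s_*^i)(a^i)^T\lambda\big]\ \ge\ \psi_N(x(w),\lambda).$$

At $\lambda=w$, each $s^i$ attains the minimum defining $\psi$ up to an error $O_P(1/N)$. It does so exactly unless $|\Delta^i|=O_P(N^{-1/2})$, which concerns a vanishing fraction of the scenarios. Hence $\mathcal L(w)\le\psi_N(x(w),w)+o_P(1/N)$. Because $\mathcal L(0)=(1+1/\sigma)\mathcal L(w)-\mathcal L((1+\sigma)w)/\sigma$, (18) gives, uniformly in $w$,

$$\frac1N\sum_i\phi_{s^i}(x(w),\xi^i)\le\kappa_N+\tfrac12w^T\big(W^TAW+(1+\sigma)M\big)w+o_P(1/N).\tag{21}$$

We now make the decisions continuous in $w$. By compactness there is $\delta'\in(0,1/N)$ such that, for each $w$, the functions with $|l_i(w)|\le\delta'$ have independent gradients. Expanding a nonzero minor assigns to these scenarios distinct indices $j$ with $b^i\le t_j$.

Let $y^i(w)$ be $y_0(x(w),\xi^i)$ if $l_i\ge\delta'$ and $y_1(x(w),\xi^i)$ if $l_i\le-\delta'$. In between, let $l_i$ parametrize a path in three parts:

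- follow $y_0(\cdot,\xi^i)$ along the segment from $x(w)$ to $x^*$;
- follow a fixed path that attains $b^i$ within $1/N$;
- follow $y_1(\cdot,\xi^i)$ along the segment back to $x(w)$.

Such a scenario has $|\Delta^i|=O_P(N^{-1/2})$, so its cost exceeds $\phi_{s^i}$ by at most $b^i+o_P(1)$. With (21), we obtain

$$F_N(x(w),\mathbf y(w))\le\kappa_N-c_1\|w\|^2+\frac{\sum_jt_j+o_P(1)}N.\tag{22}$$

It remains to connect the boundary sphere $\|w\|=\Lambda/\sqrt N$ to $\partial D$. First deform it onto the graph of the rule $c$ of Corollary 3.1, with $\delta=((m+1)\bar\beta+1)/N$. Then, staying on that graph, shrink $(I-P)Ww$ to zero, expand radially in $x_N+E^-$ to radius $r/2$, and translate by $-p_N$.

By (18) and (19), $v_N\le\kappa_N-c_1\Lambda^2/(2N)+o_P(1/N)$ throughout these moves. Together with (22) and Corollary 3.1, this gives $F_N\le\kappa_N$ on the whole collar if $\Lambda$ is large. The final boundary map is a homeomorphism onto $\partial D$, so after reparametrization the map is admissible. Therefore

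$$\ell(F_N)\le\kappa_N+\Big(\sum_j\tau_j+(k+1)\epsilon\Big)\Big/N.\tag{23}$$

*Step 3. Linear algebra for the lower bound.* Let $j_0$ be the number of zero thresholds. If $j_0=k$, we are done, because $\ell(F_N)\ge\ell(v_N)$. Otherwise let $0<\epsilon<\tau_{j_0+1}/2$. For $j>j_0$, choose new nondecreasing regular $t_j\in(\tau_j-\epsilon,\tau_j)$. For $j\le j_0$, put $t_j:=t_{j_0+1}$ and $u_j:=0$.

For $j>j_0$, the matrix $H(t_j)=A+K_j$ has at least $m-j+1$ positive eigenvalues. Complete the square in $p^TAp+2u^TK_jp-u^TK_ju$, once in $u$ and once in $p$. The form is congruent both to $\operatorname{diag}(A+K_j,-K_j)$ and to $\operatorname{diag}(A,-K_j-K_jA^{-1}K_j)$. Counting positive eigenvalues gives

$$\operatorname{ind}(K_j+K_jA^{-1}K_j)\ge k-j+1.\tag{24}$$

We choose the rows of a $k\times m$ matrix $\hat C$, in the order $j=k,\dots,1$, so that $M+\hat CA^{-1}\hat C^T$ is diagonal and negative definite. At stage $j$, the vanishing of the entries $(j,l)$ with $l>j$ imposes $k-j$ linear conditions.

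- For $j>j_0$, the row is $u_j^TK_j$, as in $C$. The diagonal entry is $u_j^T(K_j+K_jA^{-1}K_j)u_j$, and (24) supplies a suitable $u_j$.
- For $j\le j_0$, the $j$th row of $M$ vanishes. We take the row of $\hat C$ to be a nonzero vector of $E^-$ satisfying the linear conditions.

Add a small positive multiple of the identity to $M$ to obtain $\hat M\succ0$ with $\hat M+\hat CA^{-1}\hat C^T\prec0$. For $\theta\in[0,1]$, put $C_\theta:=\hat C(P+\theta(I-P))$. Then $C_\theta A^{-1}C_\theta^T\preceq\hat CA^{-1}\hat C^T$, so $\hat M+C_\theta A^{-1}C_\theta^T\prec0$. Taking $\theta=0$ shows that $\hat C$ is invertible on $E^-$.

The same eigenvalue count, applied to $p^TAp+2\mu^TC_\theta p-\mu^T\hat M\mu$, shows that $A+C_\theta^T\hat M^{-1}C_\theta$ is positive definite. By compactness there is $c_2>0$ with

$$A+C_\theta^T\hat M^{-1}C_\theta\succeq4c_2I\qquad(0\le\theta\le1).\tag{25}$$

*Step 4. An inequality for one scenario.* We claim that there is $\delta>0$, independent of $\xi$, such that each scenario has a continuous function $s:S(\xi)\to[0,1]$ satisfying

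$$f(x,y,\xi)\ge\psi(x,\lambda,\xi)+(s(y)-s_*)a^T\lambda+(b-\epsilon)\,\mathbb I\{0<s(y)<1\}\tag{26}$$

for all $y\in S(\xi)$ and all $\|x-x^*\|,\|\lambda\|\le\delta$. If $a=0$, take $s\equiv s_*$. Otherwise $b>\epsilon$. We suppress $\xi$ and put $\bar\phi:=\max_s\phi_s(x^*)$.

Let $O$ be the path component of $y_0(x^*)$ in $\{y\in S:f(x^*,y)<\bar\phi+b\}$. It does not contain $y_1(x^*)$. Because $S$ is convex, all path components of this set are open in $S$. Hence

$$T:=\{y\in S:f(x^*,y)\le\bar\phi+b-\epsilon/2\}$$

is the disjoint union of the compact sets $T\cap O$ and $T\setminus O$. Choose $s$ continuous, equal to $0$ on the first and to $1$ on the second.

The first two terms on the right of (26) sum to at most $v(x)+O(\delta)$. If $s(y)\in\{0,1\}$, they also sum to at most $\phi_{s(y)}(x)$. Put $\gamma':=\min(\gamma,\epsilon/4)$. There are three cases.

- If $0<s(y)<1$, then $y\notin T$, so $f(x,y)\ge v(x)+b-\epsilon/2-O(\delta)$. This gives (26) for small $\delta$.
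- If $s(y)\in\{0,1\}$ and $f(x,y)>v(x)+\gamma'$, then (26) again holds for small $\delta$.
- Otherwise, Assumption 5.1(c) joins $y$ to some $y_{s'}(x)$, and $f(x,y)\ge\phi_{s'}(x)$. Continue the path along $y_{s'}(\cdot)$ to $y_{s'}(x^*)$. On the whole path $f(x^*,\cdot)\le v(x^*)+\gamma'+3L\delta$, so it stays in $T$ for small $\delta$. Hence $s(y)=s'$, and (26) follows.

Say that scenario $i$ is *in transit* if $0<s^i(y^i)<1$. Define

$$\Sigma(\mathbf y):=\frac1N\sum_i(s^i(y^i)-s_*^i)a^i,\qquad\zeta:=\Sigma(\mathbf y)+C(x-x^*).$$

*Step 5. The degree argument.* Write $p=x-x_N$. Let $r_1\in(0,r/8)$ be small. Let $\theta=\theta(p)\in[0,1]$ be continuous, equal to $1$ for $\|p\|\le r_1$ and to $0$ for $\|p\|\ge2r_1$. Put

$$\mathcal G(x,\mathbf y):=C_\theta p-\theta\zeta\in\mathbb R^k.$$

Let $\Gamma$ be any admissible map into $Z_N$. On $\partial D$, $\mathcal G\circ\Gamma$ agrees with $x\mapsto\hat CP(x-x_N)$. This is an affine isomorphism of $x^*+E^-$ onto $\mathbb R^k$ whose zero lies inside $D$. By the Brouwer degree, every sufficiently small $z\in\mathbb R^k$ equals $\mathcal G(x,\mathbf y)$ at some point of $\Gamma(D)$. We bound $F_N$ at such a point.

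If $\|p\|>2r_1$, then $\|Pp\|=O(\|z\|)$, and (19) gives

$$F_N\ge\kappa_N+\alpha r_1^2-\epsilon/N-O(\|z\|).\tag{27}$$

If $\|p\|\le2r_1$, put $\mu:=\hat M^{-1}C_\theta p$ and $\lambda:=\theta\mu$. Because $\theta\zeta=\hat M\mu-z$, (25) yields

$$\tfrac12p^TAp+\lambda^T\zeta-\tfrac12\lambda^TM\lambda\ \ge\ \tfrac12p^TAp+\tfrac12\mu^T\hat M\mu-\mu^Tz\ \ge\ 2c_2\|p\|^2-O(\|z\|).$$

We have $\|\lambda\|=O(\|p\|)$. We may therefore fix $r_1$ so small that (26) applies and that the error in (18), used with a smaller tolerance, is at most $\epsilon/N+c_2\|p\|^2$. Averaging (26) gives

$$F_N\ge\kappa_N+c_2\|p\|^2-\frac\epsilon N-O(\|z\|)+\frac1N\sum_{i\text{ in transit}}(b^i-\epsilon),\tag{28}$$

and every term of the last sum is positive. If $\|p\|>r_1$, then (27) or (28) gives $F_N\ge\kappa_N+\sum_j\tau_j/N$ for large $N$ and small $z$.

Finally, let $\|p\|\le r_1$. Then $\theta=1$. For $j>j_0$ the $j$th rows of $\hat C$ and $C$ agree, so

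$$\Sigma_j(\mathbf y)=-(Cp_N)_j-z_j\qquad(j>j_0).$$

Regard the $a^i$ and $\Sigma$ as vectors in $\mathbb R^{k-j_0}$, their first $j_0$ coordinates being zero. The values of $\Sigma$ at which the vectors $a^i$ of the scenarios in transit fail to span $\mathbb R^{k-j_0}$ lie in finitely many proper affine subspaces. Choose $z$ so that these values are avoided, which excludes only a null set.

The vectors of the scenarios in transit then span. Expanding a nonzero minor gives distinct scenarios $i_j$ in transit with $a^{i_j}_j\neq0$, one for each $j>j_0$. Thus $b^{i_j}>t_j>\tau_j-\epsilon$. Insert this in (28) and let $z\to0$. Because $\Gamma$ was arbitrary,

$$\ell(F_N)\ge\kappa_N+\Big(\sum_j\tau_j-(2k+1)\epsilon\Big)\Big/N.$$

Together with (23) and Step 1, this proves the theorem. □
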